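\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\sn}[1]{\|#1\|_{{\rm s}_q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Minimax Rates in\\ Two-way Sparse Reduced-rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ma, Ma and Sun that their double projected penalization estimator attains nearly minimax rates in two-way sparse reduced-rank regression. The proof compares no singular subspaces, and its constants do not depend on the condition number of the coefficient matrix. We also show that the original statement needs one correction: it fails when there are $e^n$ responses and $n$ observations. We prove it unchanged for up to $e^{0.9n}$ responses, and for any larger number after raising one threshold. The accompanying minimax lower bound is derived from a single prior, without volume or packing estimates.
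\end{abstract}

\section{Introduction}

In a regression with many responses and many predictors, it is often plausible that a few predictors act on a few responses through a few common factors. Write the model as
\begin{equation}\label{eq:model}
Y=XA+Z,
\end{equation}
with a fixed design $X\in\R^{n\times p}$, an unknown $A\in\R^{p\times m}$, and a noise matrix $Z$ with independent $\mathcal N(0,\sigma^2)$ entries. The structure just described means that $A$ has rank $r$, at most $s$ nonzero rows and at most $k$ nonzero columns.

For this model, \citet{MMS} introduced the double projected penalization (DPP) estimator, which runs two stages of screening, projection and group Lasso. Their main theorem bounds its squared Schatten-$q$ error by a multiple of $\sigma^2r^{2/q-1}(k+s)(r+\log(p\vee m))$. Their proof uses eight lemmas and a group Lasso result of \citet{HZ}. It brackets each screened set between two deterministic sets, and applies Wedin's $\sin\theta$ theorem to three estimated subspaces in turn. All our references to that work are to its arXiv text.

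\paragraph{Main contributions}
We replace the subspace analysis by two observations. Let $M=XA$, and let $U$ be the $n\times r$ orthonormal matrix produced by the first stage. The first observation is that a crude first stage already gives
\[
\|Mx\|\le 2\|U'Mx\|\qquad\text{for all }x.
\]
The second is that the last singular value decomposition in the algorithm discards nothing. It is in effect applied to a matrix $H$ with only $r$ rows, a thresholded estimate of $U'M$, so its output $V$ satisfies $H(I-VV')=0$. Therefore
\[
\fn{M(I-VV')}\le 2\fn{(U'M-H)(I-VV')}\le 2\fn{U'M-H},
\]
and the right side is an ordinary thresholding error. Beyond this, the proof needs only textbook Gaussian tail bounds and a group Lasso bound, which we prove. The largest singular value of $A$ never appears.

There are two further results. We show that the original first threshold is too low when $m$ is as large as $e^n$, and we correct it in that range. We also give a short proof of the minimax lower bound of \citet{MMS}.

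\paragraph{Connection to the literature}
The estimator, the sample splitting device and both rates are due to \citet{MMS}, whose proof is the only one we know for DPP. \citet{YMB} and \citet{ZH} studied related thresholding schemes for matrix and tensor denoising. \citet{YGK} obtained near optimal rates in \eqref{eq:model} without sample splitting, but for a different estimator, which takes sparsity levels as inputs.

Our tools have well-known precedents. \citet{LHZ} advocate bounding residuals such as $M(I-VV')$ directly, and point out that this removes condition numbers; our \eqref{eq:V0} is the operator norm case of their Theorem 2. The first observation above is a subspace embedding property, and we use it as is done in randomized linear algebra \citep{Sarlos,HMT}. The group Lasso argument is the standard one of \citet{CT}, \citet{BRT} and \citet{LPVT}, with cross terms treated as in \citet{HZ}. Lower bounds that avoid packing sets appear in \citet{Zhang}, \citet{DW} and \citet{CGZ}, and priors with one spike per block are classical in sparse estimation.

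\paragraph{Organization}
Section~\ref{sec:method} recalls the estimator and Section~\ref{sec:theory} states the results. A brief discussion follows in Section~\ref{sec:disc}. All proofs are in Section~\ref{sec:proof}.

\paragraph{Notation}
Put $N=p\vee m$ and $L=\log N$. For a matrix $B$, we write $B_{*j}$ for its $j$th column, $B_{*J}$ for the columns indexed by $J$, and $\sigma_i(B)$ for its $i$th largest singular value. The norm $\sn{B}$ is the $\ell_q$ norm of the singular values, with $\fn{B}$ and $\op{B}$ the cases $q=2$ and $q=\infty$. The sum of the Euclidean norms of the rows is $\|B\|_{2,1}$. A prime denotes transposition, and $\ip{\cdot}{\cdot}$ is the trace inner product.

\section{Methodology}\label{sec:method}

We describe the version of DPP to which the theorem of \citet{MMS} refers. Both $r$ and $\sigma$ are known. If $\wt Z$ is a simulated independent copy of $Z$, then $Y+\wt Z$ and $Y-\wt Z$ are independent. Splitting each of them again in the same way yields four independent samples
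\[
Y^{(i)}=XA+Z^{(i)},\qquad i=0,1,2,3,
\]
with noise level $\wt\sigma=2\sigma$. The tuning parameters are
\begin{equation}\label{eq:tuning}
t_0=n+2\sqrt{3nL},\qquad t_1=r+2\sqrt{3rL}+6L,\qquad
\lambda=4\sigma\max_{j\le p}\|X_{*j}\|\,(\sqrt r+2\sqrt L).
\end{equation}
For $W\in\R^{n\times r}$, let $\mathrm{GL}(W)$ be a minimizer of $\frac12\fn{W-XB}^2+\lambda\|B\|_{2,1}$ over $B\in\R^{p\times r}$. The estimator is computed as follows.

\begin{enumerate}
\item Let $J_{(0)}=\{j:\|Y^{(0)}_{*j}\|^2\ge\wt\sigma^2t_0\}$. Form $\wt Y^{(0)}$ by setting the other columns of $Y^{(0)}$ to zero. Let $V_{(0)}$ hold $r$ leading right singular vectors of $\wt Y^{(0)}$.
\item Let $B_{(1)}=\mathrm{GL}(Y^{(1)}V_{(0)})$.
\item Let $U_{(1)}$ hold $r$ leading left singular vectors of $XB_{(1)}$, and let
\[
J_{(1)}=J_{(0)}\cup\{j:\|U_{(1)}'Y^{(2)}_{*j}\|^2\ge1.1\,\wt\sigma^2t_1\}.
\]
Form $\wt Y^{(1)}$ by setting the other columns of $Y^{(2)}$ to zero. Let $V_{(1)}$ hold $r$ leading right singular vectors of $U_{(1)}U_{(1)}'\wt Y^{(1)}$.
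\item Let $B_{(2)}=\mathrm{GL}(Y^{(3)}V_{(1)})$.
\item Return $\wh A=B_{(2)}V_{(1)}'$.
\end{enumerate}
Where minimizers or singular vectors are not unique, any fixed measurable choice is allowed.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Minimax Upper Bounds}

For $r\ge1$, $d>0$ and $\gamma>1$, let $\Theta=\Theta(s,k,r,d,\gamma)$ be the set of $p\times m$ matrices of rank $r$ with at most $s$ nonzero rows, at most $k$ nonzero columns, and $d<\sigma_r(A)\le\sigma_1(A)\le\gamma d$. In particular $r\le s\wedge k$. Let $\kappa_-(\ell)$ and $\kappa_+(\ell)$ be the minimum and maximum of $\|Xv\|$ over unit vectors $v$ with at most $\ell$ nonzero entries. The design assumption of \citet{MMS} is the following.

\begin{condition}\label{cond}
There are an integer $s_*\ge2s$ and constants $K\ge1$ and $c_*>0$ such that
\[
K^{-1}\le\kappa_-(s_*)\le\kappa_+(s_*)\le K,\qquad
\frac{\kappa_+^2(s_*)-\kappa_-^2(2s_*)}{\kappa_-^2(s_*)}<c_*\le\frac16\sqrt{\frac{s_*}{s}-1}.
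\]
\end{condition}

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond}. If $\log m>0.9n$, replace $t_0$ by $t_0+6L$ in step 1; otherwise leave the estimator as it is. There are positive constants $c_0,c_1,C$, depending only on $K$, with the following property. If
\begin{equation}\label{eq:signal}
2\sigma\Big\{\sqrt n+\sqrt k+2\sqrt L+\sqrt{k\sqrt{nL}}\Big\}\le c_0d
\qquad\text{and}\qquad \sqrt s\,\lambda\le c_1d,
\end{equation}
then for every $A\in\Theta$, with probability at least $1-3/N$,
\begin{equation}\label{eq:rate}
\sn{\wh A-A}^2\le C\sigma^2r^{2/q-1}(k+s)(r+L)\qquad\text{for all }q\in[1,2].
\end{equation}
\end{theorem}

The hypotheses, the rate and the probability are those of Theorem 1 of \citet{MMS}, and the constants are now free of $\gamma$ and $c_*$. The only other difference is the higher threshold for $m>e^{0.9n}$. Some such correction is unavoidable, because the statement is false without it.

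\begin{proposition}\label{prop:counter}
Let $\sigma=1/2$, $X=I_n$, $m=\lceil e^n\rceil$, $s=k=r=1$ and $d=m/\gamma$ with $\gamma>1$ fixed. Let $A$ have the single nonzero entry $A_{11}=m$. Then $A\in\Theta$, and for any $c_0,c_1>0$, Condition~\ref{cond} and \eqref{eq:signal} hold for large $n$. Yet with the original threshold $t_0$,
\[
\Prob\big\{\fn{\wh A-A}^2\ge e^{n/100}/5\big\}\to1\qquad\text{as }n\to\infty,
\]
while the right side of \eqref{eq:rate} is $O(n)$.
\end{proposition}

\begin{remark}
The gap in the original argument is in its Lemma 1, which asserts that step 1 keeps no pure noise column. The chi-square bounds used there cover only moderate deviations, so they implicitly restrict $L$ in terms of $n$.
\end{remark}

\subsection{Minimax Lower Bounds}

The next result is Theorem 2 of \citet{MMS}, stated with only the part of their design assumption that we use. It shows that the rate in \eqref{eq:rate} is optimal up to a logarithmic factor.

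\begin{theorem}\label{thm:lower}
Let $2r\le s\le p$, $2r\le k\le m$ and $\kappa_+(s)\le K$. There is a constant $c>0$, depending only on $\gamma$ and $K$, such that for all $q\in[1,2]$,
\[
\inf_{\wt A}\sup_{A\in\Theta}\E\sn{\wt A-A}^2\ge c\,r^{2/q-1}
\Big\{d^2\wedge\sigma^2\Big[s\Big(r+\log\frac{ep}{s}\Big)+k\Big(r+\log\frac{em}{k}\Big)\Big]\Big\}.
\]
\end{theorem}

\section{Conclusion and Discussion}\label{sec:disc}

The proof separates the roles of the two stages. The first has only to find a projection that keeps a fixed fraction of the length of every vector in the column space of $XA$. This is the sole use of the signal strength assumption \eqref{eq:signal}. The rate is then the sum of a thresholding error, of order $k(r+L)$, and a group Lasso error, of order $s(r+L)$.

Independence of the four samples enters only in parts (d) and (e) of Lemma~\ref{lem:noise} below. Like \citet{MMS}, we do not analyze the version of DPP that reuses a single sample. Those two bounds are what such an analysis would have to replace.

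\section{Proofs}\label{sec:proof}

We use three standard tail bounds. Let $g$ be a standard Gaussian vector in $\R^\nu$, let $G$ be a $\nu\times\ell$ standard Gaussian matrix, and let $v\in\R^\nu$ and $x>0$. Each of the following fails with probability at most $e^{-x}$:
\begin{align}
\|g\|^2&\le\nu+2\sqrt{\nu x}+2x,\label{eq:G1}\\
\|v+g\|^2&\ge\nu+\|v\|^2-2\sqrt{(\nu+2\|v\|^2)x},\label{eq:G2}\\
\op{G}&\le\sqrt\nu+\sqrt\ell+\sqrt{2x}.\label{eq:G3}
\end{align}
See \citet[Lemma 8.1]{Birge} for the first two and \citet[Theorem II.13]{DS} for the third.

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale so that $\wt\sigma=1$, and assume $N\ge4$, since otherwise the claim is empty. The symbol $\lesssim$ hides a factor depending only on $K$; for instance, $\lambda\lesssim\sqrt{r+L}$. Write $M=XA$, $U=U_{(1)}$ and $Q_i=I-V_{(i)}V_{(i)}'$, and let $J$ index the nonzero columns of $A$. Since $Ax$ has at most $s$ nonzero entries,
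\begin{equation}\label{eq:AM}
\|Ax\|\le K\|Mx\|\qquad\text{for all }x\in\R^m.
\end{equation}
Hence $M$ has rank $r$ and $\sigma_r(M)\ge d/K$.

Until the last paragraph of the proof, suppose that $\log m\le0.9n$. Then $L\lesssim n$. Indeed, as $s_*\ge2$, the columns of $X$ are $1/K$-separated points in a ball of radius $K$, so comparing volumes gives $p\le(1+2K^2)^n$.

\begin{lemma}\label{lem:noise}
With probability at least $1-3/N$, all of the following hold:
\begin{itemize}
\item[(a)] $|J_{(0)}\setminus J|\lesssim1$;
\item[(b)] $\op{Z^{(0)}_{*J_{(0)}}}\lesssim\sqrt{n+k+L}$;
\item[(c)] $\|M_{*j}\|^2\lesssim\sqrt{nL}+L$ for all $j\notin J_{(0)}$;
\item[(d)] $\|U'Z^{(2)}_{*j}\|^2\le t_1$ for all $j\le m$;
\item[(e)] $\|X_{*j}'Z^{(1)}V_{(0)}\|\le\lambda/2$ and $\|X_{*j}'Z^{(3)}V_{(1)}\|\le\lambda/2$ for all $j\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Indices outside $J$ enter $J_{(0)}$ independently, each with probability $\pi=\Prob\{\chi_n^2\ge t_0\}$. Chernoff's bound gives
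\begin{equation}\label{eq:psi}
\pi\le e^{-n\psi(L/n)},\qquad \psi(u)=\tfrac12\big\{\sqrt{12u}-\log(1+\sqrt{12u})\big\}.
\end{equation}
As $\psi'(u)=3/(1+\sqrt{12u})$, the function $\psi$ is increasing and concave. Since $\psi(0)=0$ and $\psi(0.9)>0.91$, we have $\psi(u)\ge1.01(u\wedge0.9)$. Put $L_0=L\wedge0.9n$, so that $\log m\le L_0$ and $m\pi\le e^{-L_0/100}$. For $t=\lceil200L/L_0\rceil\lesssim1$, it follows that
\[
\Prob\{|J_{(0)}\setminus J|\ge t\}\le(m\pi)^t\le N^{-2}.
\]

(b) Apply \eqref{eq:G3} with $x=(t+2)L$ to each of the at most $m^t$ column sets $J\cup\{j_1,\dots,j_t\}$. On the event in (a), one of them contains $J_{(0)}$.

(c) Apply \eqref{eq:G2} with $x=3L$ to each column of $Y^{(0)}$. For $j\notin J_{(0)}$, the number $\mu=\|M_{*j}\|^2$ then satisfies
\[
\mu\le t_0-n+2\sqrt{3(n+2\mu)L}\le t_0-n+2\sqrt{3nL}+12L+\mu/2.
\]

(d), (e) The matrices $U$, $V_{(0)}$ and $V_{(1)}$ are independent of $Z^{(2)}$, $Z^{(1)}$ and $Z^{(3)}$ respectively. So the vectors in (d) are standard Gaussian in $\R^r$, and so are those in (e) after division by $\|X_{*j}\|$. Apply \eqref{eq:G1} with $x=3L$ for (d) and $x=2L$ for (e).

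Each of (a)--(d) costs probability at most $N^{-2}$, and (e) costs at most $2/N$. The total is at most $3/N$.
\end{proof}

The rest of the argument is deterministic. By (e), the group Lasso bound of Section~\ref{sec:gl} applies in steps 2 and 4, and gives
\begin{equation}\label{eq:gl}
\fn{X(B_{(1)}-AV_{(0)})}\lesssim\sqrt s\,\lambda,\qquad \fn{B_{(2)}-AV_{(1)}}\lesssim\sqrt s\,\lambda.
\end{equation}

\paragraph{Analysis of the first stage.}
Write $\wt Y^{(0)}=M_0+Z_0$, where $M_0$ and $Z_0$ are $M$ and $Z^{(0)}$ with the columns outside $J_{(0)}$ set to zero. As $M_0$ has rank at most $r$, we have $\op{\wt Y^{(0)}Q_0}=\sigma_{r+1}(\wt Y^{(0)})\le\op{Z_0}$, and so
\begin{equation}\label{eq:V0}
\op{M_0Q_0}\le2\op{Z_0}.
\end{equation}
The residual of the first stage is
\begin{equation}\label{eq:R}
R=M-XB_{(1)}V_{(0)}'=M_0Q_0+(M-M_0)Q_0+X(AV_{(0)}-B_{(1)})V_{(0)}'.
\end{equation}
Bound the first term by \eqref{eq:V0} and (b), the second in Frobenius norm by (c), and the third by \eqref{eq:gl}. Using $L\lesssim n$ and \eqref{eq:signal}, we get
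\[
\op{R}\lesssim\sqrt{n+k+L}+\sqrt{k(\sqrt{nL}+L)}+\sqrt s\,\lambda\lesssim(c_0+c_1)d.
\]
Choose $c_0$ and $c_1$ so small that $\op{R}\le d/(2K)\le\sigma_r(M)/2$. Since $I-UU'$ annihilates $XB_{(1)}$, every $x$ orthogonal to the kernel of $M$ satisfies
\[
\|(I-UU')Mx\|=\|(I-UU')Rx\|\le\tfrac12\sigma_r(M)\|x\|\le\tfrac12\|Mx\|.
\]
Adding a kernel vector to $x$ does not change $Mx$, so the triangle inequality yields
\begin{equation}\label{eq:embed}
\|Mx\|\le2\|U'Mx\|\qquad\text{for all }x\in\R^m.
\end{equation}

\paragraph{Analysis of the second stage.}
Let $H=U'\wt Y^{(1)}$, and use (d) to examine the $j$th column of $H-U'M$.
\begin{itemize}
\item If $j\in J_{(1)}$, it equals $U'Z^{(2)}_{*j}$ and has norm at most $\sqrt{t_1}$.
\item If $j\notin J_{(1)}$, it equals $-U'M_{*j}=U'Z^{(2)}_{*j}-U'Y^{(2)}_{*j}$ and has norm at most $(1+\sqrt{1.1})\sqrt{t_1}$.
\item If $j\notin J\cup J_{(0)}$, then $M_{*j}=0$ and $j\notin J_{(1)}$, so it vanishes.
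\end{itemize}
By (a), therefore, $\fn{H-U'M}\lesssim\sqrt{k(r+L)}$. Now $UH$ has rank at most $r$, so the columns of $V_{(1)}$ span a space containing its rows, and $HQ_1=0$. Hence
\begin{equation}\label{eq:V1}
\fn{U'MQ_1}=\fn{(U'M-H)Q_1}\lesssim\sqrt{k(r+L)}.
\end{equation}

\paragraph{Completion of the proof.}
We have $\wh A-A=(B_{(2)}-AV_{(1)})V_{(1)}'-AQ_1$. By \eqref{eq:gl}, and by \eqref{eq:AM} applied to the columns of $Q_1$,
\begin{equation}\label{eq:final}
\fn{\wh A-A}\lesssim\sqrt{s(r+L)}+\fn{MQ_1}.
\end{equation}
Likewise \eqref{eq:embed} gives $\fn{MQ_1}\le2\fn{U'MQ_1}$, so \eqref{eq:V1} proves \eqref{eq:rate} for $q=2$. As $\wh A-A$ has rank at most $2r$, H\"older's inequality gives $\sn{\wh A-A}^2\le(2r)^{2/q-1}\fn{\wh A-A}^2$, which covers all $q\in[1,2]$.

\paragraph{The case $\log m>0.9n$.}
With the raised threshold, \eqref{eq:G1} gives $\pi\le N^{-3}$. So Lemma~\ref{lem:noise} holds with $t=1$, and \eqref{eq:gl}--\eqref{eq:R}, \eqref{eq:V1} and \eqref{eq:final} remain valid. The first term in \eqref{eq:R} has rank at most $r$, hence Frobenius norm $\lesssim\sqrt{r(n+k+L)}$. The other two were already bounded in that norm. Since now $n\lesssim L$, and $r\le k$, we obtain $\fn{R}\lesssim\sqrt{(k+s)(r+L)}$. Finally, $(I-UU')M=(I-UU')R$ implies $\fn{MQ_1}\le\fn{U'MQ_1}+\fn{R}$, and we conclude from \eqref{eq:V1} and \eqref{eq:final} as before. \qed

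\subsection{Proof of Proposition~\ref{prop:counter}}

Condition~\ref{cond} holds with $s_*=2$, $c_*=1/6$ and any $K\ge1$. The left sides in \eqref{eq:signal} are $O(\sqrt n)$, while $d\ge e^n/\gamma$. Since $L/n\to1$, Cram\'er's theorem shows that \eqref{eq:psi} is sharp in the exponent: $\pi=e^{-n(\psi(1)+o(1))}$, where $\psi(1)<0.985$. Thus $|J_{(0)}\setminus\{1\}|$ is binomial with mean at least $e^{0.015n}$ for large $n$.

Here $H=U_{(1)}'\wt Y^{(1)}$ is a row vector. Given $Y^{(0)}$ and $Y^{(1)}$, its entries indexed by $J_{(0)}\setminus\{1\}$ are independent standard Gaussians. So, with probability tending to one, $\xi=\sum_{j\ge2}H_j^2\ge e^{n/100}$ and $|H_1|\le2m$. On this event $V_{(1)}=\pm H'/\|H\|$. As $\wh AQ_1=0$,
\[
\fn{\wh A-A}^2\ge\fn{AQ_1}^2=\frac{m^2\xi}{H_1^2+\xi}\ge\frac{m^2\wedge\xi}{5}\ge\frac{e^{n/100}}{5}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

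Rescale so that $\sigma=1$. In this subsection $\lesssim$ and $\gtrsim$ may also hide dependence on $\gamma$. Put
\[
h=s-r\ge r,\qquad b=\Big\lfloor\frac{p-r}{h}\Big\rfloor,\qquad
\theta=1\vee\frac{\log b}{r},\qquad
\epsilon^2=\frac{\theta}{2K^2}\wedge\frac{(\gamma-1)^2d^2}{9hr}.
\]
Fix $h$ disjoint blocks of $b$ row indices in $\{r+1,\dots,p\}$. Draw $W\in\R^{p\times m}$ by choosing one row uniformly from each block and filling its first $r$ entries with random signs, all independently. The other entries are zero, so $\fn{W}^2=hr$. Multiplying the signs by independent $|\mathcal N(0,1)|$ variables produces an $h\times r$ Gaussian matrix, so Jensen's inequality and \eqref{eq:G3} give $\E\op{W}^2\lesssim h$.

Let $A_0$ have $(\gamma+1)d/2$ in its first $r$ diagonal positions and zeros elsewhere, and set $A=A_0+\epsilon W$. This matrix has $s$ nonzero rows and $r$ nonzero columns, and $\op{\epsilon W}\le(\gamma-1)d/3$. Hence $A\in\Theta$. Given an estimator $\wt A$, let $\wh W$ minimize $\sn{\wt A-A_0-\epsilon w}$ over the possible values $w$ of $W$. Then
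\begin{equation}\label{eq:round}
\epsilon\sn{W-\wh W}\le2\sn{\wt A-A}.
\end{equation}

Let $\Prob$ be the joint law of $(W,Y)$. Let $\Prob_0$ be the law under which $W$ has the same distribution but $Y=XA_0+Z$ is independent of it. Their Kullback--Leibler divergence is
\[
D(\Prob\,\|\,\Prob_0)=\tfrac12\epsilon^2\,\E\fn{XW}^2\le\theta hr/4.
\]
Under $\Prob_0$, conditioning on $\wh W$ and multiplying over the blocks gives
\[
\E_0\,e^{\theta\ip{\wh W}{W}}=\Big(1-\frac1b+\frac{\cosh^r\theta}{b}\Big)^h\le e^{\theta hr/2}.
\]
To check the inequality, note that for $\theta=1$ the bracket is at most $\cosh^r1\le e^{r/2}$. For $\theta>1$ we have $b=e^{\theta r}$, and the bracket is at most $1+(1+e^{-2})/2<e^{1/2}$.

The Donsker--Varadhan inequality states that $\E f\le D(\Prob\,\|\,\Prob_0)+\log\E_0e^f$ for bounded $f$. With $f=\theta\ip{\wh W}{W}$ it gives $\E\ip{\wh W}{W}\le3hr/4$. Since $W$ has rank at most $r$, Schatten norm duality and the Cauchy--Schwarz inequality now yield
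\[
\frac{hr}{4}\le\E\ip{W-\wh W}{W}\le r^{1-1/q}\big(\E\op{W}^2\big)^{1/2}\big(\E\sn{W-\wh W}^2\big)^{1/2}.
\]
Together with \eqref{eq:round}, this shows that
\[
\E\sn{\wt A-A}^2\gtrsim\epsilon^2hr^{2/q}\gtrsim r^{2/q-1}(d^2\wedge\theta hr).
\]
As $h\ge s/2$ and $b\ge p/(2s)$, we have $\theta hr\ge s(r+\log(ep/s))/8$.

The same construction with rows and columns exchanged gives the bound with $(k,m)$ in place of $(s,p)$. The only fact used about the design was $\fn{XW}\le K\fn{W}$, which still holds because $W$ then has $r\le s$ nonzero rows. Taking the larger of the two bounds proves the theorem. \qed

\subsection{A Lemma on Group Lasso}\label{sec:gl}

\begin{lemma}
Assume Condition~\ref{cond}. Let $B\in\R^{p\times r}$ have at most $s$ nonzero rows, and let $E\in\R^{n\times r}$ satisfy $\|X_{*j}'E\|\le\lambda/2$ for all $j$. Then $\Delta=\mathrm{GL}(XB+E)-B$ satisfies
\[
\fn{X\Delta}\le6K^3\sqrt s\,\lambda,\qquad\fn{\Delta}\le48K^6\sqrt s\,\lambda.
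\]
\end{lemma}

\begin{proof}
Let $S$ index the nonzero rows of $B$, and write $\Delta_T$ for $\Delta$ with the rows outside $T$ set to zero. Comparing the objective at $B+\Delta$ and at $B$, and using $\ip{X'E}{\Delta}\le\lambda\|\Delta\|_{2,1}/2$, gives
\begin{equation}\label{eq:basic}
\fn{X\Delta}^2+\lambda\|\Delta_{S^c}\|_{2,1}\le3\lambda\|\Delta_S\|_{2,1}\le3\lambda\sqrt s\,\fn{\Delta_S}.
\end{equation}
Put $\ell=s_*-s\ge s$. Sort the rows outside $S$ by decreasing norm and cut them into blocks $T_1,T_2,\dots$ of size $\ell$, the last possibly shorter. Let $T=S\cup T_1$ and $u=\fn{\Delta_T}$. Each row in $T_{j+1}$ has norm at most $\|\Delta_{T_j}\|_{2,1}/\ell$, so
\[
\sum_{j\ge2}\fn{\Delta_{T_j}}\le\|\Delta_{S^c}\|_{2,1}/\sqrt\ell\le3u\sqrt{s/\ell}.
\]
In particular, $\fn{\Delta}\le4u$.

For $j\ge2$, the sets $T$ and $T_j$ are disjoint and each has at most $s_*$ elements. The form $\Gamma=X'X-\kappa_-^2(2s_*)I$ is positive semidefinite on their union, so the Cauchy--Schwarz inequality for $\Gamma$ gives
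\[
|\ip{X\Delta_T}{X\Delta_{T_j}}|=|\ip{\Delta_T}{\Gamma\Delta_{T_j}}|
\le\big(\kappa_+^2(s_*)-\kappa_-^2(2s_*)\big)\,u\,\fn{\Delta_{T_j}}.
\]
Summing over $j\ge2$ and using Condition~\ref{cond}, we find
\[
Ku\,\fn{X\Delta}\ge\ip{X\Delta_T}{X\Delta}\ge\kappa_-^2(s_*)\,u^2\big(1-3c_*\sqrt{s/\ell}\big)\ge\frac{u^2}{2K^2}.
\]
Thus $u\le2K^3\fn{X\Delta}$. Inserting this in \eqref{eq:basic} gives the first bound, and $\fn{\Delta}\le4u$ then gives the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{BRT}
Bickel, P.~J., Y.~Ritov, and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem[Birg\'e(2001)]{Birge}
Birg\'e, L. (2001). An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser. 36, 113--133.

\bibitem[Cand\`es and Tao(2007)]{CT}
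Cand\`es, E. and T.~Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

\bibitem[Chen et~al.(2016)]{CGZ}
Chen, X., A.~Guntuboyina, and Y.~Zhang (2016). On Bayes risk lower bounds. \emph{J. Mach. Learn. Res.} 17. arXiv:1410.0503.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

\bibitem[Duchi and Wainwright(2013)]{DW}
Duchi, J.~C. and M.~J. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

\bibitem[Halko et~al.(2011)]{HMT}
Halko, N., P.-G. Martinsson, and J.~A. Tropp (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53, 217--288.

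\bibitem[Huang and Zhang(2010)]{HZ}
Huang, J. and T.~Zhang (2010). The benefit of group sparsity. \emph{Ann. Statist.} 38, 1978--2004.

\bibitem[Lounici et~al.(2011)]{LPVT}
Lounici, K., M.~Pontil, S.~van~de Geer, and A.~B. Tsybakov (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39, 2164--2204.

\bibitem[Luo et~al.(2021)]{LHZ}
Luo, Y., R.~Han, and A.~R. Zhang (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra Appl.} 630. arXiv:2008.01312.

\bibitem[Ma et~al.(2020)]{MMS}
Ma, Z., Z.~Ma, and T.~Sun (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica} 30, 2179--2201. arXiv:1403.1922.

\bibitem[Sarl\'os(2006)]{Sarlos}
Sarl\'os, T. (2006). Improved approximation algorithms for large matrices via random projections. In \emph{Proc. 47th IEEE FOCS}, 143--152.

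\bibitem[Yang et~al.(2016)]{YMB}
Yang, D., Z.~Ma, and A.~Buja (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. \emph{J. Mach. Learn. Res.} 17. arXiv:1405.0338.

\bibitem[Yu et~al.(2020)]{YGK}
Yu, M., V.~Gupta, and M.~Kolar (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. \emph{Electron. J. Stat.} 14. arXiv:1802.06967.

\bibitem[Zhang and Han(2019)]{ZH}
Zhang, A. and R.~Han (2019). Optimal sparse singular value decomposition for high-dimensional high-order data. \emph{J. Amer. Statist. Assoc.} 114. arXiv:1809.01796.

\bibitem[Zhang(2006)]{Zhang}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 1307--1321.

\end{thebibliography}

\end{document}
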